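# ON THE CONVERGENCE OF THE MAXIMUM LIKELIHOOD ESTIMATE OF A DENSITY MEASURABLE WITH RESPECT TO A σ-LATTICE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $(\Omega,\mathcal A,\mu)$ be a σ-finite measure space. Let $\mathcal L\subset\mathcal A$ be a σ-lattice, that is, a family containing $\emptyset$ and $\Omega$ which is stable under countable unions and intersections. A function $g$ is called $\mathcal L$-measurable when all the sets $[g>a]$ belong to $\mathcal L$.

Robertson [12] constructed the $\mathcal L$-measurable density $\hat f_n$ of greatest likelihood for observations $\omega_1,\dots,\omega_n$, and expressed it as a conditional expectation given a lattice which depends on the sample. He proved pointwise strong consistency for a finite space, for a unimodal density with known mode, and (his Theorem 4.4) for a bounded density on the square which increases in each coordinate. We show that the estimates converge under hypotheses which do little more than make them well defined. We also find the limit and decide exactly when it is the true density.

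Write $x\ll y$ if every member of $\mathcal L$ which contains $x$ contains $y$, and put $L(x)=\{y:x\ll y\}$. Let $P$ be the common distribution of the observations. It need not have a density. We assume throughout that

(i) $L(x)\in\mathcal L$ for every $x$, and $\{(x,y):x\ll y\}\in\mathcal A\otimes\mathcal A$;

(ii) $\mu(L(x))>0$ for $P$-almost every $x$;

(iii) $\sup\{P(W):W\in\mathcal L,\ \mu(W)<\infty\}=1$.

Condition (i) holds in all three of Robertson's cases. Condition (ii) is needed for existence: if $\mu(L(\omega_i))=0$, any positive multiple of the indicator of $L(\omega_i)$ may be added to a density. Condition (iii) is automatic when $\mu$ is finite, and also when $P$ has an $\mathcal L$-measurable density. We do not require two points to have a least upper bound, as is done in [12].

Below, "a.e." refers to $\mu$ unless another measure is named, and densities may be infinite on null sets. We put $0/0=0$ and $c/0=\infty$ for $c>0$.

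DEFINITION 1.1. For a measurable $g\ge0$, let $g^\circ(x)$ be the $\mu$-essential infimum of $g$ on $L(x)$. A set $A\in\mathcal A$ is a *diffuse antichain* if $\mu(A\cap L(x))=0$ for every $x\in A$.

Our main result (Theorems 4.1, 4.2 and 5.1) is as follows. *Assume* (i)–(iii), *and let the observations be independent, or consecutive terms of a two-sided stationary ergodic sequence. With probability one, $\hat f_n$ converges a.e. and in $L_1(\mu)$ to the unique density $f_P$ for which*

$$\int \frac{g^\circ}{f_P^\circ}\,dP\le\int g\,d\mu\qquad\text{for all measurable }g\ge0.\tag{1.1}$$

*If $P$ has an $\mathcal L$-measurable density $f$, then $f_P=f$ a.e. if and only if every diffuse antichain has $P$-measure zero.*

The proof rests on a new representation, given in the third section. For independent observations, all the estimates are derivatives of one fixed measure given a decreasing sequence of nonrandom σ-lattices on a product space. They therefore behave like a reversed martingale. In particular they satisfy inequalities whose constants depend on none of $\mathcal L$, $\mu$ and $P$. For example, in the independent, consistent case,

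$$E\int\sup_{m\ge n}\big(\hat f_m^{1/2}-f^{1/2}\big)^2d\mu\le\frac4n\,E\sum_{i=1}^n\log\frac{\hat f_n(\omega_i)}{f(\omega_i)}.\tag{1.2}$$

The supremum over all later sample sizes stands inside the integral. The fourth section treats independent observations and the fifth treats ergodic ones.

The closest general results are those of Polonik [10], [11], who described the estimate through its level sets and obtained $L_1$ consistency from a Glivenko–Cantelli hypothesis. Steele [13] and Wright [14] determined when the lower layers of Euclidean space have that property. Patilea [9] studied misspecified convex models, among them the decreasing densities. Gao and Wellner [4] obtained Hellinger rates on the cube from entropy bounds. Our convergence theorem needs no Glivenko–Cantelli, entropy, moment or mixing condition.

Derivatives given a σ-lattice, and martingale convergence theorems for them, are due to Brunk [1], Johansen [6], and Brunk and Johansen [2]. Our inequalities are modelled on those of Doob [3]. Reversed submartingales are a familiar tool for convex functionals of the empirical measure (see Manole and Ramdas [8]), but $\hat f_n(x)$ need not be such a functional.

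Two examples show the two kinds of behaviour.

EXAMPLE 1.1. Let $\Omega=[0,1)^d$, let $\mu$ be Lebesgue measure, and let $\mathcal L$ consist of the Borel upper sets for the coordinatewise order. By the Lebesgue density theorem every diffuse antichain is null, so every $\mathcal L$-measurable density is estimated consistently. For bounded $f$, independent observations and $d\ge3$, we show that the left side of (1.2) is $O(n^{-1/d}\log n)$. The bound in [4] for the squared Hellinger distance at a single sample size has order $n^{-1/(2d-2)}$.

EXAMPLE 1.2. Keep the same lattice with $d=2$, but let $\mu$ be the average of Lebesgue measure and the uniform distribution on $A=\{x\in\Omega:x_1+x_2=1\}$. Let $f\equiv1$. The estimate exists, but $A$ is a diffuse antichain. We shall find that the limit is $3$ above $A$ and $1/3$ elsewhere.

**2. The estimate and its level sets.** For $B\in\mathcal A$ put $B^\circ=\{x:\mu(L(x)-B)=0\}$. This set is measurable by (i) and Fubini's theorem. Since $[g^\circ\ge a]=[g\ge a]^\circ$, the function $g^\circ$ is measurable too. It is isotone for $\ll$. If $g$ is isotone, and in particular if it is $\mathcal L$-measurable, then $g\le g^\circ$.

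By (ii) and (iii) we may suppose that all observations lie in $\Omega_0=\{x:0<\mu(L(x))<\infty\}$. On this set $g^\circ(x)\le\int g\,d\mu/\mu(L(x))$. We write $P_n$ for the empirical measure, $P_nh$ for $\int h\,dP_n$, and $I_B$ for the indicator of $B$.

LEMMA 2.1. *There is an $\mathcal L$-measurable density of greatest likelihood, unique up to null sets. It has a version $\hat f_n=\max_i\hat y_iI_{L(\omega_i)}$ which is jointly measurable and symmetric in the observations. For measurable $g\ge0$, $B\in\mathcal A$ and $a>0$,*

$$P_n(g^\circ/\hat f_n)\le\int g\,d\mu,\tag{2.1}$$

$$P_n(B^\circ)\le\int_B\hat f_n\,d\mu,\qquad P_n[\hat f_n>a]=\int_{[\hat f_n>a]}\hat f_n\,d\mu.\tag{2.2}$$

*In particular $P_n(B)\le\int_B\hat f_n\,d\mu$ for $B\in\mathcal L$.*

PROOF. For $y\in[0,\infty)^n$ let $J(y)=\int\max_iy_iI_{L(\omega_i)}\,d\mu$. The set $K=[J\le1]$ is compact and convex and contains a positive vector. So $\sum\log y_i$ has a unique maximizer $\hat y$ on $K$, and $J(\hat y)=1$. The vector $\hat y$ is measurable, because it is also the unique maximizer of $n^{-1}\sum\log y_i-J(y)$, which is continuous in $y$ and measurable in the sample. Uniqueness gives the symmetry of $\hat f_n$.

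For any density $g$, the vector $(g^\circ(\omega_i))$ lies in $K$, since $\max_ig^\circ(\omega_i)I_{L(\omega_i)}\le g$ a.e. As $\hat y_i\le\hat f_n(\omega_i)\le\hat f_n^\circ(\omega_i)$, maximality forces $\hat f_n(\omega_i)=\hat y_i$. An $\mathcal L$-measurable density $g$ satisfies $g\le g^\circ$, so its likelihood is at most $\prod\hat y_i$. In case of equality $g(\omega_i)=\hat y_i$ for all $i$. Then $g\ge\hat f_n$, and so $g=\hat f_n$ a.e.

Differentiating along segments in $K$ gives $n^{-1}\sum y_i/\hat y_i\le1$ for $y\in K$. By scaling, this is (2.1). The choice $g=\hat f_nI_B$ gives the first part of (2.2), and $B\subset B^\circ$ for $B\in\mathcal L$.

Finally let $V=[\hat f_n>a]$. Since $\hat f_n$ has finitely many values, $g=\hat f_n(1-\epsilon I_V)$ is $\mathcal L$-measurable for small $\epsilon>0$. Then (2.1) gives $P_n(V)\ge\int_V\hat f_n\,d\mu$, which completes (2.2). ∎

We always use this version. For a finite set $S$ of indices, $\hat f_S$ denotes the estimate computed from $(\omega_i)_{i\in S}$.

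LEMMA 2.2. *If $S\subset S'$, then $|S|\hat f_S\le|S'|\hat f_{S'}$ a.e.*

PROOF. Call the two sides $u$ and $u'$, and let $N\le N'$ be the counting measures of the two samples. For $c>0$ put $V=[u>c]$ and $W=[u'>c]$. Apply Lemma 2.1 to $V$ and $V\cap W$ for the first sample, and to $W$ and $V\cup W$ for the second. This gives

$$\int_{V-W}u\,d\mu\le N(V-W)\le N'(V-W)\le\int_{V-W}u'\,d\mu.$$

But $u>u'$ on $V-W$, so this set is null. Now let $c$ range over the positive rationals. ∎

**3. The estimates as a reversed martingale.** Let a space $\Omega^*$ carry a σ-finite measure $\mu^*$ and a probability measure $\nu$, which may be singular to $\mu^*$. We use the following form of the notion studied in [6] and [2].

DEFINITION 3.1. Let $\mathcal L^*$ be a σ-lattice of measurable subsets of $\Omega^*$. An $\mathcal L^*$-measurable function $p\ge0$ is a *derivative of $\nu$ given $\mathcal L^*$* if

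$$\nu(B)\le\int_Bp\,d\mu^*\qquad(B\in\mathcal L^*),\tag{3.1}$$

with equality when $B=[p>a]$, $a>0$.

For our problem take $\Omega^*=\Omega\times\Omega_0^\infty$, with points $(x,\omega)$, where $\omega=(\omega_1,\omega_2,\dots)$. Let $\mu^*$ be the product of $\mu$ and the law of $\omega$, and let $\nu$ be the law of $(\omega_1,\omega)$. Let $\mathcal L_n^*$ consist of the measurable sets $B$ whose sections $B_\omega$ belong to $\mathcal L$ and are unchanged by permutations of $\omega_1,\dots,\omega_n$. These σ-lattices decrease with $n$.

THEOREM 3.1. *If the observations are exchangeable, then for every $n$ the function $\hat f_n(x,\omega)$ is a derivative of $\nu$ given $\mathcal L_n^*$.*

PROOF. By Lemma 2.1, $\hat f_n$ is $\mathcal L_n^*$-measurable. If $B\in\mathcal L_n^*$ and $i\le n$, exchanging $\omega_1$ and $\omega_i$ shows that $\Pr(\omega_i\in B_\omega)=\nu(B)$. Hence $\nu(B)=EP_n(B_\omega)$. It remains to apply Lemma 2.1 to $B_\omega$ and take expectations. ∎

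Given functions $p_1,p_2,\dots$ and numbers $0<a<b$, let $C_n(a,b)$ count their separate excursions above $b$ from index $n$ on. Precisely, it is the supremum of those $k$ for which there are $k$ indices $m\ge n$ with $p_m>b$, each two of them separated by an index with $p_m\le a$. Put $\underline p_n=\inf_{m\ge n}p_m$ and $\overline p_n=\sup_{m\ge n}p_m$.

The usual stopping time arguments involve complements, which are not available in a lattice. The next proof uses only unions and intersections.

LEMMA 3.1. *Let $\mathcal L_1^*\supset\mathcal L_2^*\supset\cdots$ be any σ-lattices, and let $p_n$ be a derivative of $\nu$ given $\mathcal L_n^*$. Put $e_n(a)=\int(p_n-a)^+d\mu^*$. Then, for $0<a<b$,*

$$(b-a)\int C_n(a,b)\,d\mu^*\le e_n(a)\le1,\tag{3.2}$$

$$\int_{[\underline p_n<a<\overline p_n]}|p_n-a|\,d\mu^*\le2\sup_{N\ge n}\{e_n(a)-e_N(a)\}.\tag{3.3}$$

*Moreover $p_n$ converges $\mu^*$-a.e.*

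PROOF. Put $V_m(c)=[p_m>c]$, $V_m=V_m(a)$ and $\lambda=\nu-a\mu^*$. Since $\mu^*(V_m)\le1/a$, the set function $\lambda$ is finite on all the sets to which we apply it. Also $e_m(a)=\lambda(V_m)\le1$. For $B\in\mathcal L_m^*$ and $c>0$, apply (3.1) to $V_m(c)\cap B$ and to $V_m(c)\cup B$, and compare with the equality for $V_m(c)$. We obtain

$$\nu(V_m(c)-B)\ge c\,\mu^*(V_m(c)-B),\qquad\nu(B-V_m(c))\le c\,\mu^*(B-V_m(c)).\tag{3.4}$$

Fix $N\ge n$, and define recursively

$$H_{N+1}=\emptyset,\qquad H_m=V_m(b)\cup(H_{m+1}\cap V_m).$$

Both $H_m$ and $H_{m+1}$ belong to $\mathcal L_m^*$. Further, $H_m-H_{m+1}=V_m(b)-H_{m+1}$ and $H_{m+1}-H_m=H_{m+1}-V_m$. Thus (3.4) gives

$$\lambda(H_m)-\lambda(H_{m+1})\ge(b-a)\,\mu^*(H_m-H_{m+1}).$$

The left sides sum over $n\le m\le N$ to $\lambda(H_n)$, which is at most $e_n(a)$ by (3.1). A point is in $H_m$ when $p_m>b$ and is outside $H_m$ when $p_m\le a$. So $\sum_mI_{H_m-H_{m+1}}$ is at least the number of excursions between $n$ and $N$. Letting $N\to\infty$ proves (3.2). Taking $a$ and $b$ rational then proves convergence.

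For (3.3) put $B_m=V_m\cup\dots\cup V_N$ and $D_m=V_m\cap\dots\cap V_N$, both in $\mathcal L_m^*$. By (3.4), for $m<N$,

$$\lambda(B_m)-\lambda(B_{m+1})=\lambda(V_m-B_{m+1})\ge0,$$

$$\lambda(D_m)-\lambda(D_{m+1})=-\lambda(D_{m+1}-V_m)\ge0.$$

Hence $\lambda(B_n)$ and $\lambda(D_n)$ are at least $e_N(a)$. Since $D_n\subset V_n\subset B_n$, (3.1) yields

$$e_N(a)\le\int_{B_n}(p_n-a)\,d\mu^*=e_n(a)-\int_{B_n-V_n}|p_n-a|\,d\mu^*,$$

$$e_N(a)\le\int_{D_n}(p_n-a)\,d\mu^*=e_n(a)-\int_{V_n-D_n}|p_n-a|\,d\mu^*.$$

Add these inequalities. As $N\to\infty$, the set $B_n-D_n$ increases to a set containing $[\underline p_n<a<\overline p_n]$, and (3.3) follows. ∎

COROLLARY 3.1. *For exchangeable observations, the number of excursions of the sequence $\hat f_1(x),\hat f_2(x),\dots$ satisfies*

$$E\int C_1(a,b)\,d\mu\le(b-a)^{-1}.$$

**4. Convergence and consistency.** In this section the observations are independent with distribution $P$.

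THEOREM 4.1. *Assume* (i)–(iii). *There is an $\mathcal L$-measurable density $f_P$ such that, with probability one, $\hat f_n\to f_P$ a.e. and in $L_1(\mu)$. We have $0<f_P^\circ<\infty$ $P$-a.e. Up to null sets, $f_P$ is the only density satisfying* (1.1).

PROOF. Let $F(x,\omega)=\limsup_n\hat f_n(x,\omega)$. By Theorem 3.1, Lemma 3.1 and Fubini's theorem, $\hat f_n\to F(\cdot,\omega)$ a.e. with probability one.

For each $x$, the variable $F(x,\cdot)$ is invariant under finite permutations. By the Hewitt–Savage law it is almost surely constant. Hence $F(\cdot,\omega)=F(\cdot,\omega')$ a.e. for almost every pair of independent sequences. Fix an $\omega'$ for which this holds for almost every $\omega$, and put $f_P=F(\cdot,\omega')$. This function is $\mathcal L$-measurable, and $\int f_P\,d\mu\le1$ by Fatou's lemma. In particular $f_P^\circ<\infty$ on $\Omega_0$.

Since $\hat f_n(x)\le\hat f_n(y)$ for $y\in L(x)$, convergence a.e. implies

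$$\limsup_n\hat f_n(x)\le f_P^\circ(x)\qquad\text{for every }x.\tag{4.1}$$

By symmetry and (2.1), $E\{g^\circ(\omega_1)/\hat f_n(\omega_1)\}\le\int g\,d\mu$. Fatou's lemma, with (4.1) at $x=\omega_1$, now gives (1.1).

Take $g=I_W$ in (1.1), where $W\in\mathcal L$ has finite measure. It follows that $f_P^\circ>0$ $P$-a.e. on $W$, and so $P$-a.e. on $\Omega$ by (iii). Next take $g=f_P$ to obtain $\int f_P\,d\mu\ge1$. Thus $f_P$ is a density, and Scheffé's lemma gives convergence in $L_1$.

Uniqueness follows from the next lemma, whose proof uses only what has already been shown. ∎

LEMMA 4.1. *If $q\ge0$ and $\int q\,d\mu\le1$, then $\int f_P^\circ/q^\circ\,dP\ge1$, with equality only if $q=f_P$ a.e.*

PROOF. Put $t=q^\circ/f_P^\circ$. Then $\int t\,dP\le1$ by (1.1), and $t+1/t\ge2$. So $\int t^{-1}dP\ge1$, and equality forces $t=1$ $P$-a.e. In that case $g=\min(q,f_P)$ satisfies $g^\circ=\min(q^\circ,f_P^\circ)=f_P^\circ$ $P$-a.e. By (1.1), $\int g\,d\mu\ge1$, whence $q=f_P$ a.e. ∎

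THEOREM 4.2. *Assume* (i) *and* (ii), *and let $P$ have an $\mathcal L$-measurable density $f$. If every diffuse antichain has $P$-measure zero, then $f_P=f$ a.e. Conversely, for every diffuse antichain $A$,*

$$\int|f_P-f|\,d\mu\ge2P(A).\tag{4.2}$$

PROOF. For measurable $g\ge0$ and rational $c$, the set $[g<c<g^\circ]$ is a diffuse antichain. Under the first hypothesis we therefore have $g^\circ\le g$ $P$-a.e. Since $f^\circ\ge f$,

$$\int g^\circ/f^\circ\,dP\le\int g/f\,dP\le\int g\,d\mu.$$

So $f=f_P$ a.e. by uniqueness.

Now let $A$ be a diffuse antichain, and put $W=\{x:P\{z\in A:z\ll x\}>0\}$. This is a measurable upper set, so $W\subset W^\circ$. By Fubini's theorem,

$$\int_AP\{z\in A:z\ll x\}\,d\mu(x)=\int_A\mu(A\cap L(z))\,dP(z)=0,$$

$$\int_A\mu(L(z)-W)\,dP(z)=\int_{\Omega-W}P\{z\in A:z\ll x\}\,d\mu(x)=0.$$

The first line shows that $A\cap W$ is null. The second shows that $P$-almost all of $A$ lies in $W^\circ$. Taking $g=f_PI_W$ in (1.1), we get

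$$\int_Wf_P\,d\mu\ge P(W^\circ)\ge\int_Wf\,d\mu+P(A).$$

Both $f_P$ and $f$ are densities, so (4.2) follows. ∎

COROLLARY 4.1. *Under* (i)–(iii), *with probability one and simultaneously for all $x$,*

$$\operatorname*{ess\,sup}_{y\ll x}f_P(y)\le\liminf_n\hat f_n(x)\le\limsup_n\hat f_n(x)\le\operatorname*{ess\,inf}_{y\gg x}f_P(y).$$

*The essential bounds refer to $\mu$, and over a null set they are $0$ and $\infty$ respectively.*

PROOF. The last inequality is (4.1), and the first follows from isotonicity in the same way. ∎

In Example 1.1 with an $\mathcal L$-measurable density $f$, the outer members lie between Robertson's $f(x-)$ and $f(x+)$. Thus his Theorem 4.4 holds in every dimension, without boundedness, and with one exceptional event for all $x$.

EXAMPLE 1.2 (continued). Let $q$ equal $3$ above $A$ and $1/3$ elsewhere. It is a density, and $q^\circ$ equals $3$ on and above $A$ and $1/3$ below it. Let $E_+$, $E_A$ and $E_-$ denote uniform averages over the upper triangle, $A$ and the lower triangle. Then

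$$\int g^\circ/q^\circ\,dP=\tfrac1{12}E_+g^\circ+\tfrac16E_Ag^\circ+\tfrac34E_-g^\circ.$$

Let $u<v$ be the order statistics of two independent uniform variables on $(0,1)$. The points $(u,1-v)$ and $(v,1-u)$ are uniform on the lower and upper triangles. Between them in the order lies the segment of $A$ from $(u,1-u)$ to $(v,1-v)$, and a randomly chosen end of this segment is uniform on $A$.

Since $g^\circ$ is isotone, $E_Ag^\circ\le E_+g^\circ$. By the density theorem on the line, $g^\circ(u,1-v)$ is almost surely at most the value of $g$ at either end of the segment, so $E_-g^\circ\le E_Ag$. By the density theorem in the plane, $E_\pm g^\circ\le E_\pm g$. The displayed sum is therefore at most

$$\tfrac14E_+g+\tfrac12E_Ag+\tfrac14E_-g=\int g\,d\mu.$$

Hence $f_P=q$. Equality holds in (4.2) for this example.

We turn to the size of the error at finite $n$.

THEOREM 4.3. *Assume* (i)–(iii), *and let $g$ be any density with $g^\circ>0$ $P$-a.e. Then for every $n$,*

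$$E\int\sup_{m\ge n}\big(\hat f_m^{1/2}-f_P^{1/2}\big)^2d\mu\le4\,EP_n\log(\hat f_n/g^\circ).\tag{4.3}$$

*If $\mu$ is finite and $\int\log\{1/\mu(L(x))\}\,dP(x)<\infty$, the right side tends to zero for $g=f_P$.*

In the consistent case, taking $g=f$ and using $f^\circ\ge f$ gives (1.2).

PROOF. For $a>0$ put

$$d_n(a)=\int(\hat f_n-a)^+d\mu-P_n[g^\circ\ge a]+a\mu[g\ge a].$$

By (2.2) with $B=[g\ge a]$, we have $d_n(a)\ge0$. Hence, with $p_n=\hat f_n$ in Lemma 3.1,

$$e_n(a)-e_N(a)=Ed_n(a)-Ed_N(a)\le Ed_n(a).$$

The first term of $d_n(a)$ equals $P_n[\hat f_n>a]-a\mu[\hat f_n>a]$. Since $\hat f_n$ and $g$ are densities, it follows that

$$\int_0^\infty d_n(a)\,\frac{da}a=P_n\log(\hat f_n/g^\circ).\tag{4.4}$$

For $0\le u\le y\le v$, the inequality $|1-y/a|\ge|1-\sqrt{y/a}|$ gives

$$\int_u^v|y-a|\,\frac{da}a\ge(\sqrt v-\sqrt y)^2+(\sqrt y-\sqrt u)^2\ge\tfrac12(\sqrt v-\sqrt u)^2.$$

Use this with $u=\underline p_n$, $y=\hat f_n$ and $v=\overline p_n$, noting that $u\le f_P\le v$ $\mu^*$-a.e. Integrating (3.3) against $da/a$ then proves (4.3).

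For the last assertion, $\log\{\hat f_n(\omega_1)/f_P^\circ(\omega_1)\}$ is bounded above by $\log\{1/\mu(L(\omega_1))\}+1/f_P^\circ(\omega_1)$. This bound is integrable, by the hypothesis and by (1.1) with $g\equiv1$. Symmetry, (4.1) and Fatou's lemma show that the right side of (4.3) has upper limit at most zero. ∎

COROLLARY 4.2. *In Example* 1.1, *let $P$ have a bounded $\mathcal L$-measurable density $f$. The left side of* (1.2) *is $O(n^{-1/d}\log n)$ if $d\ge3$, and $O(n^{-1/2}\log^2n)$ if $d=2$.*

PROOF. We use two known facts. The upper sets of the cube are covered by $\exp(K\epsilon^{-(d-1)})$ brackets of Lebesgue measure $\epsilon$, for some constant $K$ ([4], Section 4). If a countable class of sets is covered by $\exp(K\epsilon^{-\alpha})$ brackets of $P$-measure $\epsilon$ for each $\epsilon>0$, then $\delta_n=E\sup|P_n-P|$ over the class is $O(n^{-1/(\alpha+1)})$ for $\alpha>1$ and $O(n^{-1/2}\log n)$ for $\alpha=1$ (Han [5], Theorem 2.3 and Remark 2.4).

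Since $f$ is bounded, this applies with $\alpha=d-1$ to the finite unions of sets $L(x)$ with $x$ rational. The level sets of $\hat f_n$ are pointwise limits of such unions.

With $g=f$ we have $Ed_n(a)\le e_n(a)-\int(f-a)^+d\mu$. This difference is at most $a$. It is also at most $\delta_n$, since $e_n(a)=E(P_n-a\mu)[\hat f_n>a]$. Finally it is at most

$$EP_n[\hat f_n>a]\le P\{x:\mu(L(x))<1/a\}\le2^da^{-1/2}\sup f,$$

by Markov's inequality and $\int\mu(L(x))^{-1/2}d\mu=2^d$. Use these three bounds in the expectation of (4.4), on $(0,1/n)$, $[1/n,n^2]$ and $(n^2,\infty)$ respectively. ∎

**5. On estimating a density from dependent observations.** Let $\omega=(\omega_i)_{i\in\mathbb Z}$ be stationary and ergodic with marginal distribution $P$. It is convenient to compute $\hat f_n$ and $P_n$ from $\omega_0,\dots,\omega_{n-1}$. The density $f_P$ is the one furnished by Theorem 4.1.

THEOREM 5.1. *Assume* (i)–(iii). *With probability one, $\hat f_n\to f_P$ a.e. and in $L_1(\mu)$. Consequently the consistency criterion of Theorem* 4.2 *and Corollary* 4.1 *apply to such sequences.*

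Exchangeability is no longer available. We replace it by invariance within the blocks of a random partition of $\mathbb Z$. The comparison of ergodic averages with martingales is a known method (see Jones, Kaufman, Rosenblatt and Wierdl [7]), and the use of several shifted partitions is borrowed from harmonic analysis.

Let $\ell_1<\ell_2<\cdots$ be positive integers, each dividing the next. A *grid* is a sequence $\gamma$ of residues $\gamma_k$ modulo $\ell_k$ with $\gamma_{k+1}\equiv\gamma_k\pmod{\ell_k}$. The grids form a compact group. A block of level $k$ is an interval of $\ell_k$ integers whose first member is congruent to $\gamma_k$. Let $S_k$ be the block of level $k$ which contains $0$, so that $S_k\subset S_{k+1}$.

LEMMA 5.1. *If $\gamma$ has the Haar distribution and is independent of $\omega$, then $\hat f_{S_k}\to f_P$ a.e. with probability one.*

PROOF. Put $\xi=(\omega,\gamma)$. Its law is preserved by the shift $T\xi=((\omega_{i+1}),(\gamma_k-1))$. Call a measurable function $h(x,\xi)\ge0$ *$k$-invariant* if $h(\cdot,T^i\xi)=h(\cdot,\xi)$ whenever $i\in S_k$. For such a function, stationarity gives

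$$E\sum_{i\in S_k}h(\omega_i,\xi)=\sum_{i\in\mathbb Z}E\{I_{[-i\in S_k]}\,h(\omega_0,\xi)\}=\ell_k\,Eh(\omega_0,\xi).\tag{5.1}$$

Let $\mu^*$ be the product of $\mu$ and the law of $\xi$, and let $\nu$ be the law of $(\omega_0,\xi)$. Let $\mathcal L_k^*$ consist of the measurable sets with sections in $\mathcal L$ and $k$-invariant indicators. These σ-lattices decrease. The function $\hat f_{S_k}$ is $k$-invariant, and by (5.1) and Lemma 2.1 it is a derivative of $\nu$ given $\mathcal L_k^*$. By Lemma 3.1 it converges $\mu^*$-a.e. to $q(x,\xi)=\limsup_k\hat f_{S_k}(x)$. Fatou's lemma gives $\int q(x,\xi)\,d\mu(x)\le1$.

By (5.1) and (2.1), $E\{f_P^\circ(\omega_0)/\hat f_{S_k}(\omega_0)\}\le1$. The argument for (4.1), followed by Fatou's lemma, yields

$$E\{f_P^\circ(\omega_0)/q^\circ(\omega_0,\xi)\}\le1,\tag{5.2}$$

where $q^\circ$ is formed in the first variable.

Let $\mathcal J$ be the σ-field of almost surely $T$-invariant events. By the ergodic theorem and the ergodicity of $\omega$, we have $\Pr(\omega_0\in B\mid\mathcal J)=\lim P_n(B)=P(B)$ for $B\in\mathcal A$. So $\omega_0$ is independent of $\mathcal J$.

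We claim that $q^\circ$ is $\mathcal A\otimes\mathcal J$-measurable. Almost surely $1\in S_k$ for all large $k$, and then $q(\cdot,T\xi)=q(\cdot,\xi)$. Let $\mu_0$ be a finite measure equivalent to $\mu$. The function

$$(x,\xi)\mapsto\mu_0\{y:(x,y)\in G,\ q(y,\xi)<a\}$$

is therefore $\mathcal A\otimes\mathcal J$-measurable when $G$ is a rectangle. By the monotone class theorem the same holds for every $G\in\mathcal A\otimes\mathcal A$. When $G$ is the graph of $\ll$, the zero set of this function is $[q^\circ\ge a]$. This proves the claim.

By independence, (5.2) now reads

$$E\int f_P^\circ(x)/q^\circ(x,\xi)\,dP(x)\le1.$$

By Lemma 4.1 the inner integral is at least one. So it equals one almost surely, and the same lemma gives $q(\cdot,\xi)=f_P$ a.e. ∎

PROOF OF THEOREM 5.1. We first bound the upper limit. Fix an integer $s\ge2$. For each integer $r$ with $s\le r\le s(s+1)$, take $\ell_k=rs(s+1)^k$ and a Haar grid $\gamma^r$ independent of $\omega$. For $0\le j<s$, the sequence $(j\ell_k/s)$ is a grid, because $j\ell_{k+1}/s-j\ell_k/s=j\ell_k$. Its sum with $\gamma^r$ again has the Haar distribution. Lemma 5.1 applies to each of these finitely many sums.

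For given $r$ and $k$, one of the $s$ sums has a block of level $k$ which starts in $(-\ell_k/s,0]$. This block contains $\{0,\dots,n-1\}$ if $\ell_k\ge ns/(s-1)$. As $r$ and $k$ vary, consecutive values of $\ell_k$ have ratio at most $1+1/s$. Hence, for large $n$, the sample is contained in a block $S$ of one of our grids with $|S|\le n(s+1)/(s-1)$. The level of $S$ tends to infinity with $n$. By Lemma 2.2,

$$\hat f_n\le\frac{s+1}{s-1}\,\hat f_S\quad\text{a.e.}$$

Letting $n\to\infty$ and then $s\to\infty$, we find that with probability one

$$\limsup_n\hat f_n\le f_P\quad\text{a.e.}\tag{5.3}$$

Next we show that $t_n=f_P^\circ/\hat f_n$ is near one at most of the observations. Fix $\epsilon>0$ and put

$$\eta(x)=\int_{L(x)\cap[f_P<(1+\epsilon)f_P^\circ(x)]}f_P\,d\mu,\qquad\eta_n=\int_{[\hat f_n>(1+\epsilon)f_P]}f_P\,d\mu.$$

Since $0<f_P^\circ<\infty$ $P$-a.e., we have $\eta>0$ $P$-a.e. By (5.3), $\eta_n\to0$ almost surely. If $t_n(x)<(1+\epsilon)^{-2}$, then $\eta(x)\le\eta_n$, because $\hat f_n$ is isotone. The ergodic theorem, applied to the sets $[\eta\le1/j]$, therefore gives $P_n[t_n<(1+\epsilon)^{-2}]\to0$. As $\epsilon$ is arbitrary, $P_n(1-t_n)^+\to0$. Also $P_nt_n\le1$ by (2.1). Thus, with probability one,

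$$P_n|t_n-1|\le2P_n(1-t_n)^+\to0.\tag{5.4}$$

It remains to bound the lower limit. For rational $c>0$ put $Z(x,c)=\{z:z\ll x,\ f_P^\circ(z)>c\}$. Let $g(x)$ be the supremum of those $c$ for which $P(Z(x,c))>0$, or zero if there are none. For such a $c$, a positive limiting fraction of the observations lie in $Z(x,c)$. By (5.4), for large $n$ one of them, say $z$, has $t_n(z)\le1+\epsilon$. Then

$$\hat f_n(x)\ge\hat f_n(z)\ge c/(1+\epsilon).$$

So for each $x$ we have $\liminf_n\hat f_n(x)\ge g(x)$ almost surely. By Fubini's theorem and (5.3), with probability one,

$$g\le\liminf_n\hat f_n\le\limsup_n\hat f_n\le f_P\quad\text{a.e.}\tag{5.5}$$

For each rational $c>0$, the pairs $(z,x)$ with $z\in Z(x,c)$ and $g(x)<c$ form a $P\times\mu$-null set, by the definition of $g$. Fubini's theorem then shows that $g^\circ\ge f_P^\circ$ $P$-a.e. By (1.1), $\int g\,d\mu\ge1$. Hence all members of (5.5) agree a.e., and Scheffé's lemma gives convergence in $L_1$. ∎
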